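\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\DeclareMathOperator{\RE}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\innp}[1]{\langle#1\rangle}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large Phase Transitions for the $\alpha$-Fractional Brownian Bridge\\ with Unknown Pinning Time}
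\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:}
We consider the real or complex $\alpha$-fractional Brownian bridge
\[
\dif Z_t=-\alpha\frac{Z_t}{T-t}\ind_{\{t<T\}}\dif t+\dif B_t,\qquad Z_0=0,
\]
when neither $\alpha$ nor the pinning time $T$ is known. For every Hurst parameter $H\in(0,1)$ we determine exactly when the remaining time $T-t$ can be estimated, when $T$ can be announced before it occurs, and when $(T,\alpha)$ can be recovered from the whole trajectory. The three conditions are $\RE\alpha\le H$, $\kappa_-(\alpha)\ge1$ and $\kappa_+(\alpha)\ge1$, where $\kappa_-\le\kappa_+$ are explicit information rates. For the complex bridge, announcement fails precisely in the disc $|\alpha-1|^2<1-2H$. When $\kappa_+(\alpha)<1$, a bridge whose pinning time has a positive density is equivalent in law to the free fractional Brownian motion, so that no method can estimate $\alpha$ consistently. The two rates differ whenever they are finite and $H\neq\frac12$. This creates a phase in which $T$ comes as a surprise and is nevertheless recognized immediately.

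\section{Introduction}

The $\alpha$-Brownian bridge describes a quantity that is driven to zero at a terminal time, such as the arbitrage profit on a futures contract \cite{BS}. Its statistical theory asks what a single trajectory reveals about the restoring force. For Brownian noise, the maximum likelihood estimator of $\alpha$ is strongly consistent, and different values of $\alpha$ give mutually singular laws (see \cite{BP}). For fractional noise with $H>\frac12$, Es-Sebaiy and Nourdin \cite{EN} proved that the least squares estimator is consistent for $0<\alpha\le\frac12$ and found its limit laws. Chen, Fang, Li and Zhou \cite{CFLZ} recently obtained the corresponding results for complex $\alpha$.

All these works assume that the pinning time $T$ is known. They use it in the regressor $Z_t/(T-t)$, and again in the asymptotic regime $t\uparrow T$. In many applications, however, $T$ is the main unknown. In credit risk it is a default time \cite{BBE}. Moreover, when $\RE\alpha<H$ the complex bridge behaves like a random multiple of $(T-t)^\alpha$ (see \cite{CFLZ}), so its real part is a log-periodic power law. Such laws are fitted to data in order to forecast $T$ (see \cite{JLS}). This paper determines what can be learned when $T$ is not given.

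Let $\K=\R$ or $\K=\mathbb{C}$, and let $d\in\{1,2\}$ be the real dimension of $\K$. Let $B$ be a $\K$-valued fractional Brownian motion (fBm) with independent, identically distributed coordinates and Hurst parameter $H\in(0,1)$. For $T>0$ and $\alpha=\lambda-\mi w\in\K$ with $\lambda>0$, consider
\begin{equation}\label{sde}
Z_t=B_t-\alpha\int_0^{t\wedge T}\frac{Z_s}{T-s}\dif s,\qquad t\ge0 .
\end{equation}
On $[0,T]$ this is the bridge of \cite{EN,CFLZ}, and $Z_T=0$. At time $T$ the force is switched off and the noise goes on. We treat $H$ and the noise level as known, since any initial piece of the path determines them through its quadratic variations.

We write $P_{T,\alpha}$ and $P$ for the laws of $Z$ and $B$ on $C([0,\infty),\K)$. The canonical filtration is $(\mathcal F_t)$, and stopping times refer to $(\mathcal F_{t+})$. For a probability measure $\mu$ on $(0,\infty)$ we put
\[
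P_{\mu,\alpha}=\int P_{T,\alpha}\,\mu(\dif T).
\]
The \emph{posterior} $\mu_x$ is the conditional law of $T$ given the whole path $x$ under $P_{T,\alpha}(\dif x)\mu(\dif T)$. Hausdorff dimension is denoted by $\dim$.

Our results are expressed through two numbers. For $\lambda>H$ let
\begin{align}
\kappa_-(\alpha)&=\frac{d\,|\alpha|^2}{4(\lambda-H)},\label{kminus}\\
\kappa_+(\alpha)&=\frac{d\,|\alpha|^2}{4\pi}\int_\R\frac{\cosh^2(\pi y)}{\sinh^2(\pi y)+\sin^2(\pi H)}\,\frac{\dif y}{(\lambda-H)^2+(y-w)^2},\label{kplus}
\end{align}
and for $\lambda\le H$ let $\kappa_\pm(\alpha)=\infty$. We will see that $\kappa_-$ is the Kullback--Leibler information per unit of $\log|T-t|$ carried by the path before $T$, while $\kappa_+$ counts both sides of $T$. Clearly
\begin{equation}\label{kineq}
\kappa_-\le\kappa_+\le\kappa_-/\sin^2(\pi H),
\end{equation}
and both inequalities are strict when $\lambda>H$ and $H\ne\frac12$.

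The first result says when the parameters can be identified.

\begin{theorem}\label{thm.id}
Let $H\in(0,1)$.
\begin{itemize}
\item[(i)] There are a stopping time $\hat T$ and a Borel function $\hat\alpha$ of the path, not depending on $(T,\alpha)$, such that $\hat T=\infty$ $P$-a.s. and
\[
(\hat T,\hat\alpha)=(T,\alpha)\qquad P_{T,\alpha}\text{-a.s.}
\]
for every $T>0$ and every $\alpha$ with $\kappa_+(\alpha)\ge1$.
\item[(ii)] Suppose that $\kappa_+(\alpha)<1$ and that $\mu$ has a positive density on $(0,\infty)$. Then $P_{\mu,\alpha}$ is equivalent to $P$. Almost surely, the posterior $\mu_x$ is carried by a set of dimension $1-\kappa_+(\alpha)$ and vanishes on every Borel set of smaller dimension.
\end{itemize}
\end{theorem}

Thus, when $\kappa_+<1$, even an infinitely long continuous record cannot establish that a pinning has taken place. The same threshold governs high frequency data.

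\begin{corollary}\label{cor}
There are estimators $\tilde\alpha_n$ based on $\{Z_{j2^{-n}}:0\le j\le4^n\}$ such that $P_{T,\alpha}(\tilde\alpha_n\to\alpha)=1$ for Lebesgue-almost every $(T,\alpha)$ with $\kappa_+(\alpha)\ge1$. For any estimators $\tilde\alpha_n$, this probability is $0$ for almost every $(T,\alpha)$ with $\kappa_+(\alpha)<1$.
\end{corollary}

The second result concerns advance warning. It involves only the path before $T$, so it does not depend on how the bridge is continued. We say that a nondecreasing sequence of stopping times $\sigma_n$ \emph{announces} $T$ if $\sigma_n<T$ for all $n$ and $\sigma_n\to T$.

\begin{theorem}\label{thm.warn}
Let $H\in(0,1)$.
\begin{itemize}
\item[(i)] There is a sequence $(\sigma_n)$, not depending on $(T,\alpha)$, which satisfies $P(\sigma_n<\infty)\to0$ and announces $T$, $P_{T,\alpha}$-a.s., for every $T>0$ and every $\alpha$ with $\kappa_-(\alpha)\ge1$.
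\item[(ii)] If $\kappa_-(\alpha)<1$ and $\mu$ has a density, then
\begin{equation}\label{inacc}
\lim_{\varepsilon\downarrow0}\ \sup_\sigma\int P_{T,\alpha}(T-\varepsilon<\sigma<T)\,\mu(\dif T)=0,
\end{equation}
where the supremum is over all stopping times.
\end{itemize}
\end{theorem}

A random pinning time with a density is therefore totally inaccessible if $\kappa_-<1$, and predictable otherwise (see Remark~\ref{rem}). The condition $\kappa_-<1$ reads
\[
|\alpha-1|^2<1-2H\quad\text{(complex bridge)},\qquad |\alpha-2|<2\sqrt{1-H}\quad\text{(real bridge)}.
\]
For the classical real $\alpha$-Brownian bridge, the transitions in both theorems occur at $\alpha=2\pm\sqrt2$.

An announcement does not tell how much time is left. This is the subject of the third result. For $j=1,2$ put
\[
h_j=\inf\{h\in[0,t]:|Z_{t-h}|\ge2^j|Z_t|\},\qquad \hat\Delta_t=\frac{h_1^2}{h_2-2h_1},
\]
with $\hat\Delta_t=0$ when the ratio is undefined. This is a form of Aitken's extrapolation, and it uses neither $\alpha$ nor $H$.

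\begin{theorem}\label{thm.count}
If $\lambda\le H$, then for every $T>0$ we have $\hat\Delta_t/(T-t)\to1$ in $P_{T,\alpha}$-probability as $t\uparrow T$. If $\lambda>H$, then for any $\mathcal F_t$-measurable estimators $\Delta_t$, $t>0$, the convergence $\Delta_t/(T-t)\to1$ in $P_{T,\alpha}$-probability holds for at most countably many $T$.
\end{theorem}

The three theorems give four phases.
\begin{center}
\begin{tabular}{l|ccc}
 & $T-t$ estimable & $T$ announced & $(T,\alpha)$ identified\\ \hline
$\lambda\le H$ & yes & yes & yes\\
$\lambda>H$, $\kappa_-\ge1$ & no & yes & yes\\
$\kappa_-<1\le\kappa_+$ & no & no & yes\\
$\kappa_+<1$ & no & no & no
\end{tabular}
\end{center}
The minimum of $\kappa_-$ is $dH$, attained at $\alpha=2H$. By \eqref{kineq} and continuity, the third phase is nonempty whenever $dH<1$ and $H\ne\frac12$. It is caused by the memory of the noise. The fourth phase is nonempty whenever $dH<\sin^2(\pi H)$, for example for the complex bridge with $\frac14<H<\frac12$.

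Finally, the rates $\kappa_\pm$ measure how much prior uncertainty about $T$ can be tolerated. The case of a known pinning time corresponds to a one-point set in the following theorem.

\begin{theorem}\label{thm.set}
Let $\TT\subset(0,\infty)$ be a nonempty Borel set.
\begin{itemize}
\item[(i)] The procedures of Theorems~\ref{thm.id}(i) and \ref{thm.warn}(i) can be chosen so that they also succeed for all $T\in\TT$ and all $\alpha$ with $\kappa_+(\alpha)>\dim\TT$ and $\kappa_-(\alpha)>\dim\TT$, respectively.
\item[(ii)] If $\kappa_+(\alpha)<\dim\TT$, there is a probability $\mu$ on $\TT$ for which $P_{\mu,\alpha}\ll P$ and the posterior has a.s. no atom. If $\kappa_-(\alpha)<\dim\TT$, there is a probability $\mu$ on $\TT$ satisfying \eqref{inacc}.
\end{itemize}
\end{theorem}

We do not treat the boundary case $\kappa_\pm=\dim\TT<1$.

Let us compare these results with the closest earlier work. Bedini, Buckdahn and Engelbert \cite{BBE} proved total inaccessibility for $d=1$, $H=\frac12$, $\alpha=1$ and a continuous prior density, by expressing the compensator through local time. Erraoui and Louriki \cite{EL} gave a Hausdorff measure condition for predictability of the length of Gaussian--Markov bridges. These papers use the fact that the bridge is a conditioned Markov process, which fails for \eqref{sde} in general.

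Theorem~\ref{thm.id} is related to the problem of Davis and Monroe \cite{DM} on a deterministic square-root signal started at a random time in white noise. That problem is solved in \cite{Ya}, where it is connected with Gaussian multiplicative chaos (see also \cite{Sh}). From the theory of chaos we borrow the truncated second moment method, in the form used by Berestycki \cite{Be}. Here the signal is a feedback, so the log-likelihood is quadratic in the path and the Gaussian theory does not apply. We replace the covariance computations by splitting two likelihood ratios at an intermediate time. The positive results use the method of mixtures of Robbins \cite{Ro}.

Section 2 introduces the likelihood and states some moment estimates. Section 3 computes the information rates. Sections 4 and 5 prove the positive and the negative results. Two technical lemmas are proved in the Appendix. The letters $C$ and $c$ stand for positive constants, which may depend on $H$, $T$ and $\alpha$.

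\section{Preliminary}

We write $\innp{x,y}=\RE(x\bar y)$, and $\norm{\cdot}$ is the norm of $L^2(\Omega)$. A standard Brownian motion in $\K$ has $d$ independent standard coordinates. Throughout,
\[
\gamma=\tfrac12-H .
\]

\subsection{The innovation process}

For $\beta>0$ let $I^\beta\varphi(t)=\Gamma(\beta)^{-1}\int_0^t(t-s)^{\beta-1}\varphi_s\dif s$, and put $I^\gamma\varphi=(I^{1+\gamma}\varphi)'$. If $\varphi$ is integrable, and H\"older continuous near $t$ of some order larger than $\max(0,-\gamma)$, then Marchaud's formula gives, for $0<h\le t$,
\begin{equation}\label{march}
I^\gamma\varphi(t)=\frac{h^\gamma\varphi_t}{\Gamma(1+\gamma)}+\frac1{\Gamma(\gamma)}\int_0^t(t-s)^{\gamma-1}\big(\varphi_s-\varphi_t\ind_{\{s>t-h\}}\big)\dif s ,
\end{equation}
with $1/\Gamma(0)=0$. Define
\begin{equation}\label{defM}
\G f(t)=t^{-\gamma}I^\gamma(s^\gamma f_s)(t),\qquad M_t(x)=I^\gamma(s^\gamma x_s)(t)-\gamma I^{1+\gamma}(s^{\gamma-1}x_s)(t).
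\end{equation}
The second expression is $\Gamma(1+\gamma)^{-1}\int_0^ts^\gamma(t-s)^\gamma\dif x_s$ after an integration by parts.

The process $M(B)$ is Molchan's martingale. It is a Gaussian martingale with variance proportional to $t^{2-2H}$, and it generates the filtration of $B$ (see \cite{NVV}). Since \eqref{sde} is linear, we may normalize $B$ so that
\[
M_t(B)=\int_0^ts^\gamma\dif W_s
\]
for a standard Brownian motion $W$ in $\K$. Put $\dif V_t(x)=t^{-\gamma}\dif M_t(x)$. Then $V$ is a standard Brownian motion under $P$. If $x=B+\int_0^\cdot f_s\dif s$, then $M(x)=M(B)+I^{1+\gamma}(s^\gamma f_s)$, so that
\begin{equation}\label{innov}
\dif V_t(x)=\dif W_t+\G f(t)\dif t
\end{equation}
on every interval where $I^{1+\gamma}(s^\gamma f_s)$ is absolutely continuous.

\subsection{Likelihood ratios}

For $0<r<S$, $a\in\K$ and a finite union of intervals $D$, set
\[
g^{S,a,r}_t(x)=-a\,\G\Big(\frac{x_s}{S-s}\ind_{\{s\le S-r\}}\Big)(t),\qquad
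\Lambda^{S,a,r}(D)=\int_D\innp{g^{S,a,r}_t,\dif V_t}-\frac12\int_D|g^{S,a,r}_t|^2\dif t .
\]
The process $g^{S,a,r}$ is adapted and uses only the path on $[0,S-r]$. Suppose that this piece of path starts at $0$ and is H\"older of every order below $H$. By \eqref{march}, $g^{S,a,r}$ is then continuous on $[0,S-r]$, is $O(1+(t-S+r)^\gamma)$ just after $S-r$, and is $O(1/t)$ at infinity. In particular it belongs to $L^2(0,\infty)$.

Let $Z^r$ solve \eqref{sde} with $t\wedge T$ replaced by $t\wedge(T-r)$, and let $P^r_{T,\alpha}$ be its law. The Girsanov theorem for fBm (see \cite{DU,KL}), which is the classical theorem applied to \eqref{innov}, gives
\begin{equation}\label{girs}
P^r_{T,\alpha}\sim P,\qquad \frac{\dif P^r_{T,\alpha}}{\dif P}=\exp\Lambda^{T,\alpha,r}([0,\infty)).
\end{equation}
Since $Z^r=Z$ on $[0,T-r]$, it follows that for $t<T$,
\begin{equation}\label{loceq}
P_{T,\alpha}\sim P\ \text{ on }\mathcal F_t,\quad\text{with density }L_T(t)=\exp\Lambda^{T,\alpha,T-t}([0,t]).
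\end{equation}

Our procedures are built from the statistics
\begin{align*}
\Lambda^-(S,a,r;q)&=\Lambda^{S,a,r}\big([0,q]\cap[0,S-r]\big),\\
\Lambda^+(S,a,r;q)&=\Lambda^{S,a,r}\big([0,q]\setminus(S-r,S+r)\big).
\end{align*}
The integrand is continuous on each of the compact intervals involved. We define the stochastic integral on each interval by the pathwise construction of \cite{Ka}, with the value $0$ where it fails. The statistics are then $\mathcal F_q$-measurable and jointly Borel in all their arguments. They agree with the It\^o integrals under every law for which $M$ is a continuous semimartingale on those intervals.

\subsection{Estimates for the bridge}

Fix $T$ and $\alpha$. Put $\nu=H$ if $\lambda>H$, and $\nu=\lambda/2$ otherwise.

\begin{lemma}\label{lem.Z}
For $0\le s<t<T$,
\[
\norm{Z_t}\le Ct^H(T-t)^\nu,\qquad\norm{Z_t-Z_s}\le C(t-s)^H(T-t)^{\nu-H}.
\]
In particular the integral in \eqref{sde} converges absolutely and $Z_T=0$ a.s.
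\end{lemma}

\begin{proof}
Let $u=T-t$. Solving \eqref{sde} and integrating by parts,
\[
Z_t=\int_0^t\Big(\frac u{T-s}\Big)^\alpha\dif B_s=\Big(\frac uT\Big)^\alpha B_t+\alpha\int_0^t\Big(\frac u{T-s}\Big)^\alpha\frac{B_t-B_s}{T-s}\dif s .
\]
Hence $\norm{Z_t}\le Cu^\lambda(1+\int_u^Tv^{H-\lambda-1}\dif v)\le Cu^\nu$. We insert this in \eqref{sde} and use $(T-v)^{\nu-1}\le u^{\nu-H}(t-v)^{H-1}$ for $v<t$. This gives the second bound. Taking $s=0$ in it supplies the factor $t^H$ for $t\le T/2$.
\end{proof}

Define
\[
Q=\G\Big(\frac{Z_s}{T-s}\ind_{\{s<T\}}\Big),\qquad b=-\alpha Q,\qquad\mathcal E=\gamma I^\gamma(s^{\gamma-1}Z_s).
\]
By \eqref{innov}, $\dif V_t(Z)=\dif W_t+b_t\dif t$ on every closed interval not containing $T$. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem.ker}
Let $0<r\le\min(T,1)/8$ and $g=g^{S,a,r}(Z)$. The following bounds hold with $C$ independent of $S$, $a$ and $r$.
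\begin{itemize}
\item[(i)] $\norm{Q_t}\le Ct^{1/2}(T-t)^{\nu-H-1/2}$ for $t<T$, and $\norm{Q_t}\le C/t$ for $t\ge T+1$.
\item[(ii)] $\norm{\mathcal E_t}\le C(T-t)^{-|\gamma|}$ for $T/2\le t<T$.
\item[(iii)] If $\lambda>H$, $|S-T|\le r/2$ and $|a-\alpha|\le1/\log(1/r)$, then
\[
\E\int_{[0,S-r]\cup[S+r,\infty)}|g_t-b_t|^2\dif t\le C .
\]
\item[(iv)] If $\lambda\le H$, $|S-T|\le r^2$ and $|a-\alpha|\le r^2$, then $\E\int_0^{S-r}|g_t-b_t|^2\dif t\le C$.
\item[(v)] If $\lambda>H$ and $(S,a)=(T,\alpha)$, then $\E\int_{T-r}^{T+r}|g_t|^2\dif t\le C$.
\end{itemize}
\end{lemma}

When $H\ne\frac12$, the drift $b$ of the innovation persists after the force has stopped.

\begin{lemma}\label{lem.cont}
For $t>T$,
\[
t^\gamma Q_t=\frac{\cos\pi H}\pi\int_0^T\Big(\frac{t-T}{T-s}\Big)^\gamma\frac{s^\gamma Q_s}{t-s}\dif s .
\]
\end{lemma}

\section{The information rates}

We first show that the operator $\G$ turns the fractional bridge into a Brownian bridge with parameter $\alpha+\gamma$, up to a small error. Put $\Phi(t,s)=\big(\frac{T-t}{T-s}\big)^{\alpha+\gamma}$ for $s\le t<T$, and note that $\RE(\alpha+\gamma)=\lambda-H+\frac12$.

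\begin{lemma}
The process $U_t=(T-t)t^\gamma Q_t$ satisfies, for $T/2\le t_0\le t<T$,
\begin{equation}\label{U}
U_t=\Phi(t,t_0)U_{t_0}+\int_{t_0}^t\Phi(t,s)s^\gamma\dif W_s+\int_{t_0}^t\Phi(t,s)\mathcal E_s\dif s .
\end{equation}
\end{lemma}

\begin{proof}
Let $\varphi_s=s^\gamma Z_s/(T-s)$, so that $I^\gamma\varphi(t)=U_t/(T-t)$. Writing $T-s=(T-t)+(t-s)$, we get
\[
I^{1+\gamma}(s^\gamma Z_s)(t)=(T-t)I^{1+\gamma}\varphi(t)+(1+\gamma)I^{2+\gamma}\varphi(t).
\]
Differentiation gives $I^\gamma(s^\gamma Z_s)=U+\gamma I^{1+\gamma}\varphi$. Therefore \eqref{defM} yields
\[
\dif M_t(Z)=\dif U_t+\gamma\frac{U_t}{T-t}\dif t-\mathcal E_t\dif t .
\]
On the other hand, $\dif M_t(Z)=t^\gamma\dif W_t-\alpha U_t(T-t)^{-1}\dif t$ by \eqref{innov}. Equating the two expressions and solving the linear equation for $U$, we obtain \eqref{U}.
\end{proof}

For $\lambda>H$ we approximate $b$ by a scale invariant process. Extend $W$ to a two-sided Brownian motion. For $t<T$ and $u>0$ set
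\[
Q^\circ_t=\frac1{T-t}\int_{-\infty}^t\Phi(t,s)\dif W_s,\qquad
Q^\circ_{T+u}=\frac{\cos\pi H}\pi\int_0^\infty\Big(\frac uv\Big)^\gamma\frac{Q^\circ_{T-v}}{u+v}\dif v,
\]
and let $b^\circ=-\alpha Q^\circ$.

\begin{proposition}\label{prop.stat}
Let $\lambda>H$ and $0<\delta<\min(\lambda-H,H,1-H)$. Then, for $u>0$,
\begin{equation}\label{rates}
\tfrac12\norm{b^\circ_{T-u}}^2=\frac{\kappa_-}u,\qquad\tfrac12\norm{b^\circ_{T+u}}^2=\frac{\kappa_+-\kappa_-}u ,
\end{equation}
and
\begin{equation}\label{approx}
\norm{b_t-b^\circ_t}\le C|T-t|^{\delta-1/2},\qquad t\in[0,T+1]\setminus\{T\}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\eta_\pm(\tau)=e^{-\tau/2}Q^\circ_{T\pm e^{-\tau}}$. Under the time change $t=T-e^{-\tau}$ we have $\dif W_t=e^{-\tau/2}\dif W'_\tau$ for a standard Brownian motion $W'$, and $\eta_-$ is the stationary solution of
\begin{equation}\label{OU}
\dif\eta_-=-(\alpha-H)\eta_-\dif\tau+\dif W'_\tau .
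\end{equation}
Its spectral density is $\frac d{2\pi}|\mi y+\alpha-H|^{-2}$, and $\norm{\eta_-(\tau)}^2=d/(2(\lambda-H))$. This is the first formula in \eqref{rates}. The substitution $v=uz$ gives
\[
\eta_+(\tau)=\frac{\cos\pi H}\pi\int_0^\infty\frac{z^{H-1}}{1+z}\,\eta_-(\tau-\log z)\dif z .
\]
The transfer function of this filter is $\cos(\pi H)/\sin(\pi(H-\mi y))$. Its squared modulus is
\[
\frac{\cos^2(\pi H)}{\sinh^2(\pi y)+\sin^2(\pi H)}=\frac{\cosh^2(\pi y)}{\sinh^2(\pi y)+\sin^2(\pi H)}-1,
\]
which proves the second formula.

For $T/2\le t<T$, equation \eqref{U} shows that $U_t-T^\gamma(T-t)Q^\circ_t$ equals
\[
\Phi(t,\tfrac T2)U_{T/2}-T^\gamma\int_{-\infty}^{T/2}\Phi(t,s)\dif W_s+\int_{T/2}^t\Phi(t,s)\big[(s^\gamma-T^\gamma)\dif W_s+\mathcal E_s\dif s\big].
\]
We have $|\Phi(t,s)|\le(\frac{T-t}{T-s})^{1/2+\delta}$ and $\frac12+\delta+|\gamma|<1$. By Lemma~\ref{lem.ker}(ii), each term has norm at most $C(T-t)^{1/2+\delta}$. Thus
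\begin{equation}\label{approx2}
\norm{t^\gamma Q_t-T^\gamma Q^\circ_t}\le C|T-t|^{\delta-1/2}
\end{equation}
for $T/2\le t<T$. By Lemma~\ref{lem.ker}(i) and \eqref{rates}, this extends to all $t<T$ if $t^\gamma Q_t$ is read as $0$ for $t\le0$. Lemma~\ref{lem.cont} then gives \eqref{approx2} for $t>T$, because $\int_0^\infty z^{H+\delta-1}(1+z)^{-1}\dif z<\infty$. On $[T/2,T+1]$ we have $|t^\gamma-T^\gamma|\le C|t-T|$, and \eqref{approx} follows. On $[0,T/2]$ both $\norm{b_t}$ and $\norm{b^\circ_t}$ are bounded.
\end{proof}

Let $\vartheta$ be the map that sends $(W_{T+s}-W_T)_{s\in\R}$ to $(\sqrt e\,(W_{T+s/e}-W_T))_{s\in\R}$. It preserves the law of $W$, it is mixing, and it shifts $\eta_\pm$ by one unit of time.

\begin{proposition}\label{prop.energy}
If $\lambda>H$, then almost surely, as $r\downarrow0$,
\[
\frac{\int_0^{T-r}|b_t|^2\dif t}{2\log(1/r)}\to\kappa_-,\qquad
\frac{\int_{T+r}^\infty|b_t|^2\dif t}{2\log(1/r)}\to\kappa_+-\kappa_-,\qquad
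\frac{\log L_T(T-r)(Z)}{\log(1/r)}\to\kappa_- .
\]
If $\lambda\le H$, the first ratio tends to $\infty$ in probability. In both cases $\int_0^T|b_t|^2\dif t=\infty$ a.s.
\end{proposition}

\begin{proof}
Let $\lambda>H$. Almost surely $b-b^\circ\in L^2(0,T+1)$ by \eqref{approx}, and $b\in L^2(T+1,\infty)$ by Lemma~\ref{lem.ker}(i). The first two limits therefore follow from \eqref{rates} and the ergodic theorem. The third follows from the strong law for martingales, since $\log L_T(t)(Z)=\int_0^t\innp{b_s,\dif W_s}+\frac12\int_0^t|b_s|^2\dif s$.

Let $\lambda\le H$. Fix $K>1$, put $u=T-t$, and take $t_0=T-Ku$ in \eqref{U}. The second term is orthogonal to the first. Its squared norm is at least $cu\log K$, with $c$ independent of $K$, because $|\Phi(t,s)|^2\ge u/(T-s)$. The third term has norm at most $C_Ku^{1-|\gamma|}=o(u^{1/2})$. Since $K$ is arbitrary, $u\norm{Q_t}^2\to\infty$ as $t\uparrow T$. Hence the first ratio, say $Y_r$, satisfies $\E Y_r\to\infty$. It is the squared norm of a centered Gaussian vector in a Hilbert space. Diagonalizing the covariance gives $\E e^{-Y_r}\le(1+2\E Y_r)^{-1/2}\to0$.
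\end{proof}

The next proposition shows that a slightly wrong hypothesis collects the same information as the true one. Its second part is needed at the critical value.

\begin{proposition}\label{prop.lik}
Let $q>T$, let $S_k$ and $a_k$ be deterministic, and put $\Lambda_k^\pm=\Lambda^\pm(S_k,a_k,e^{-k};q)(Z)$.
\begin{itemize}
\item[(i)] If $\lambda>H$, $|S_k-T|\le e^{-k}/2$ and $|a_k-\alpha|\le1/k$, then $\Lambda^\pm_k/k\to\kappa_\pm$ a.s.
\item[(ii)] Suppose in addition that $(d,H,\alpha)\neq(2,\frac12,1)$. For either sign, if $\kappa_\pm=1$, then $\limsup_k(\Lambda^\pm_k-k)/\sqrt k>0$ a.s.
\item[(iii)] If $\lambda\le H$, $|S_k-T|\le e^{-2k}$ and $|a_k-\alpha|\le e^{-2k}$, then $\Lambda^-_k/k\to\infty$ in probability.
\end{itemize}
\end{proposition}

\begin{proof}
Let $D$ be the domain of integration of $\Lambda^\pm_k$, and let $g$ be the integrand. Since $T\notin D$,
\begin{equation}\label{decomp}
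\Lambda^\pm_k=\int_D\Big(\innp{b,\dif W}+\frac12|b|^2\dif t\Big)+\int_D\innp{g-b,\dif W}-\frac12\int_D|g-b|^2\dif t .
\end{equation}
The last two terms are bounded in $L^1$ by Lemma~\ref{lem.ker}(iii) and (iv). Part (iii) now follows from Proposition~\ref{prop.energy} and the strong law for martingales.

Let $\lambda>H$. Put $D_k^+=\{t:e^{-k}\le|T-t|\le1\}$, $D_k^-=D_k^+\cap(-\infty,T)$ and
\[
\ell^\pm_k=\int_{D^\pm_k}\Big(\innp{b^\circ,\dif W}+\frac12|b^\circ|^2\dif t\Big)=\sum_{j=0}^{k-1}\ell_1^\pm\circ\vartheta^j .
\]
By \eqref{rates} and \eqref{approx}, both $\E|b_t-b^\circ_t|^2$ and $\E\big||b_t|^2-|b_t^\circ|^2\big|$ are integrable over $[0,T+1]$. The function $\E|b_t|^2$ is integrable over $[T+1,\infty)$. The symmetric difference of $D\cap[0,T+1]$ and $D^\pm_k$ has bounded mass for the measure $\dif t/|T-t|$. Hence $\Lambda^\pm_k-\ell^\pm_k$ is bounded in $L^1$.

This difference lies in the sum of the Wiener chaoses of order at most two, where all $L^p$ norms are equivalent (see \cite{Ja}). It is thus bounded in $L^4$, and the Borel--Cantelli lemma gives
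\begin{equation}\label{close}
\Lambda^\pm_k-\ell^\pm_k=O(k^{1/3})\quad\text{a.s.}
\end{equation}
Since $\E\ell_1^\pm=\kappa_\pm$, the ergodic theorem proves (i).

For (ii), we first show that $\operatorname{Var}\ell^\pm_k\ge ck$ for large $k$. It\^o's formula for $|\eta_-|^2$ and \eqref{OU} give
\[
\ell^-_k-\kappa_-k=\int_0^k\innp{\chi\eta_-,\dif W'}-\frac{|\alpha|^2\big(|\eta_-(k)|^2-|\eta_-(0)|^2\big)}{4(\lambda-H)},\qquad\chi=\frac{|\alpha|^2}{2(\lambda-H)}-\alpha .
\]
The boundary term is bounded in $L^2$, so the claim holds if $\chi\ne0$. If $\chi=0$, then $\alpha=2H$ and $\kappa_-=dH$, and $\kappa_-=1$ forces the excluded case. This also settles the sign $+$ when $H=\frac12$, since then $\ell^+_k=\ell^-_k$. When $H\neq\frac12$, the stochastic integral over $D_k^+\cap(T,\infty)$ has variance $2(\kappa_+-\kappa_-)k$. It is orthogonal to the rest of $\ell_k^+$, which depends only on the increments of $W$ before $T$. The claim follows.

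The centered variable $F_k=\ell_k^\pm-k$ therefore satisfies $\E\max(F_k,0)=\frac12\E|F_k|\ge c\norm{F_k}\ge c\sqrt k$, again by the equivalence of norms. By the Paley--Zygmund inequality, the events $\{F_k\ge c\sqrt k\}$ have probabilities bounded below. So $\limsup_kF_k/\sqrt k>0$ with positive probability. This event is $\vartheta$-invariant, hence has probability one. Together with \eqref{close}, this proves (ii).
\end{proof}

\section{The recovery of the pinning time}

We attach summable weights to countably many hypotheses. The indices are $i=(k,m,n,S,a)$, where $k,m,n\ge1$ are integers, $S\in e^{-m}\mathbb Z$ with $S>e^{-k}$, and $a\in e^{-n}\mathbb Z^d\subset\K$. Put
\[
p_i=(kmn)^{-2}e^{-m-dn}e^{-S-|a|},\qquad\Lambda_i^\pm(q)=\Lambda^\pm(S,a,e^{-k};q).
\]
Then $\sum_ip_i<\infty$. For rational $q>0$ define
\[
R^-_q=\sum_ip_ie^{\Lambda_i^-(q)}+R^0_q,\qquad R^+_q=R^-_q+\sum_ip_ie^{\Lambda^+_i(q)} .
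\]
Here $R^0=0$, except when $d=2$ and $H=\frac12$. In that case
\[
R^0_q=\sum_{j\ge1}c_j\sup_{1/j\le s\le q\wedge j}|x_s|^{-1},\qquad\sup\emptyset=0 .
\]
Planar Brownian motion does not return to $0$, so we can and do choose $c_j>0$ so small that $\sup_qR^0_q<\infty$ $P$-a.s. The required stopping times are
\[
\hat T=\inf\{q:R^+_q=\infty\},\qquad\sigma_n=\inf\{q:R^-_q>n\}.
\]

\begin{proof}[Proof of Theorems~\ref{thm.id}(i), \ref{thm.warn}(i) and \ref{thm.set}(i)]
Under $P$, both sums over $i$ are nonnegative supermartingales. Hence $\sup_qR^+_q<\infty$ $P$-a.s., which gives $\hat T=\infty$ $P$-a.s. and $P(\sigma_n<\infty)\to0$. By \eqref{loceq} we also have
\begin{equation}\label{noearly}
\sup_{q\le t}R^+_q<\infty\quad\text{for all }t<T,\qquad P_{T,\alpha}\text{-a.s.}
\end{equation}

We now work under $P_{T,\alpha}$. For each large $k$, we choose an index $i_k$ whose components $S_k$ and $a_k$ are the grid points nearest to $T$ and $\alpha$.

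If $\lambda>H$, we take $m=k$ and $n=\lceil\log k\rceil$. Then $\log p_{i_k}\ge-k-C\log k$. When $\kappa_\pm\ge1$, Proposition~\ref{prop.lik}(i) and (ii) give, for the corresponding sign and every rational $q>T$,
\begin{equation}\label{blow}
\limsup_k\ p_{i_k}\exp\Lambda^\pm_{i_k}(q)=\infty\quad\text{a.s.},
\end{equation}
unless $(d,H,\alpha)=(2,\frac12,1)$. If $\lambda\le H$, we take $m=n=2k$. Then $\log p_{i_k}\ge-Ck$, and Proposition~\ref{prop.lik}(iii) gives \eqref{blow} with the sign $-$.

The statistic $\Lambda^-_{i_k}(q)$ is constant for $q\ge S_k-e^{-k}$, and $S_k-e^{-k}<T$. So \eqref{blow} with the sign $-$ implies that $R^-_q\to\infty$ as $q\uparrow T$, and that $R_q^-=\infty$ for $q>T$. In the exceptional case the term $R^0$ has these two properties, because $Z_T=0$. With the sign $+$, \eqref{blow} implies that $R^+_q=\infty$ for $q>T$. In view of \eqref{noearly}, the sequence $(\sigma_n)$ announces $T$ if $\kappa_-\ge1$, and $\hat T=T$ if $\kappa_+\ge1$.

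Once $T$ is known, we use maximum likelihood. For $t<S$ and $g=g^{S,1,S-t}$, let
\[
A_t(S)=\frac{\int_0^t\overline{g_s}\,\dif V_s}{\int_0^t|g_s|^2\dif s},\qquad\hat\alpha=\lim_{j\to\infty}A_{\hat T-1/j}(\hat T),
\]
with $\hat\alpha=0$ if the limit is undefined. Along $Z$ we have $A_t(T)=\alpha-\int_0^t\overline{Q_s}\dif W_s/\int_0^t|Q_s|^2\dif s$. The denominator tends to $\infty$ by Proposition~\ref{prop.energy}. Hence $A_t(T)\to\alpha$ a.s., and $\hat\alpha=\alpha$ a.s. on $\{\hat T=T\}$.

Finally, let $\TT$ be given. For each rational $\rho>\dim\TT$, the set $\TT$ has zero $\rho$-dimensional Hausdorff measure. So there are times $S'_j$ and integers $k_j$ with $\sum_je^{-\rho k_j}<\infty$, such that every $T\in\TT$ satisfies $|S'_j-T|\le e^{-k_j}/2$ for infinitely many $j$. We add to the mixture the hypotheses $(S'_j,a,e^{-k_j})$ with $S_j'>e^{-k_j}$ and $a\in e^{-n}\mathbb Z^d$. Their weights are $c_\rho e^{-\rho k_j}n^{-2}e^{-dn-|a|}$, where the constants $c_\rho>0$ keep the total weight finite. If $T\in\TT$ and $\dim\TT<\rho<\kappa_\pm<\infty$, Proposition~\ref{prop.lik}(i) gives \eqref{blow} along these new hypotheses. The rest of the argument is unchanged.
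\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.count} for $\lambda\le H$]
Let $u=T-t$. We first show that $u^{-H}\norm{Z_t}\to\infty$. By scaling and time reversal, $u^{-H}Z_t$ has the law of $\int\varphi_K\dif B$, where $\varphi_K(v)=v^{-\alpha}\ind_{[1,K]}(v)$ and $K=T/u$. By the spectral representation of fBm, its second moment is $c\int|\widehat{\varphi_K}(y)|^2|y|^{1-2H}\dif y$.

Suppose that this stays bounded along a sequence $K\to\infty$. A subsequence of $\widehat{\varphi_K}$ then converges weakly to some $F$ in $L^2(|y|^{1-2H}\dif y)$. Choose a smooth real function $\psi$ supported in $(1,2)$ with $\int v^{-\alpha}\psi(v)\dif v\ne0$, and put $\psi_R=R^{H-1}\psi(\cdot/R)$ for $R\ge1$. Parseval's identity gives
\[
\frac1{2\pi}\int F\,\overline{\widehat{\psi_R}}\,\dif y=R^{H-\alpha}\int v^{-\alpha}\psi(v)\dif v .
\]
The measures $|\widehat{\psi_R}(y)|^2|y|^{2H-1}\dif y$ have constant finite mass and concentrate at $0$ as $R\to\infty$. By the Cauchy--Schwarz inequality, the left side tends to $0$. The right side does not, since $\lambda\le H$. This contradiction proves the claim. As $Z_t$ is Gaussian, $u^{-H}|Z_t|\to\infty$ in probability.

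For $0\le y\le t/u$ we have
\[
Z_{t-yu}=(1+y)^\alpha\Big(Z_t-\int_{t-yu}^t\Big(\frac u{T-s}\Big)^\alpha\dif B_s\Big).
\]
After division by $u^H$, the last integral is a continuous process in $y$ whose law does not depend on $t$. Hence $|Z_{t-yu}|/|Z_t|\to(1+y)^\lambda$ in probability, locally uniformly in $y$. It follows that $h_j/u\to p^j-1$, where $p=2^{1/\lambda}$. Therefore
\[
\frac{\hat\Delta_t}u\to\frac{(p-1)^2}{p^2-1-2(p-1)}=1 .\qedhere
\]
\end{proof}

\section{The impossibility results}

In this section $\alpha$ is fixed with $\lambda>H$, and we omit it from $P_{T,\alpha}$, $P^r_{T,\alpha}$ and $P_{\mu,\alpha}$. We call a probability $\mu$ \emph{$\rho$-regular} if it is carried by a compact interval $J\subset(0,\infty)$ of length at most $1$, and $\mu(I)\le C|I|^\rho$ for all intervals $I$. For such a measure and $0<\kappa<\rho$,
\begin{equation}\label{frost}
\int_{|T-s|\le\varepsilon}|T-s|^{-\kappa}\mu(\dif T)\le C\varepsilon^{\rho-\kappa}\qquad\text{for all }s\text{ and }\varepsilon>0 .
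\end{equation}

\begin{proposition}\label{prop.inacc}
If $\mu$ is $\rho$-regular and $\kappa_-<\rho$, then \eqref{inacc} holds.
\end{proposition}

\begin{proof}
Choose $\kappa\in(\kappa_-,\rho)$. Let $p_\varepsilon(T)$ be the $P_T$-probability that $L_T(t)>(T-t)^{-\kappa}$ for some $t\in(T-\varepsilon,T)$. By Proposition~\ref{prop.energy}, $p_\varepsilon(T)\to0$ as $\varepsilon\downarrow0$. For a stopping time $\sigma$, the density of $P_T$ with respect to $P$ on $\mathcal F_{\sigma+}\cap\{\sigma<T\}$ is $L_T(\sigma)$. Hence
\[
P_T(T-\varepsilon<\sigma<T)\le p_\varepsilon(T)+\E_P\big[(T-\sigma)^{-\kappa}\ind_{\{0<T-\sigma<\varepsilon\}}\big].
\]
By Fubini's theorem and \eqref{frost}, the $\mu$-integral of the right side is at most $\int p_\varepsilon\dif\mu+C\varepsilon^{\rho-\kappa}$. This bound does not depend on $\sigma$ and tends to $0$.
\end{proof}

\begin{proposition}\label{prop.ac}
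If $\mu$ is $\rho$-regular and $\kappa_+<\rho$, then $P_\mu\ll P$. Moreover, for $P_\mu$-almost every $x$, the posterior $\mu_x$ vanishes on all Borel sets of dimension less than $\rho-\kappa_+$.
\end{proposition}

\begin{proof}
Choose $\kappa_1>\kappa_-$ and $\kappa_2>\kappa_+-\kappa_-$ such that $\kappa=\kappa_1+\kappa_2<\rho$. Let $r$ range over the powers of $\frac12$ not exceeding $\min(1,\min J)/8$. Write $L_T^r[s,t]=\exp\Lambda^{T,\alpha,r}([s,t])$, using jointly measurable versions of the It\^o integrals under $P$. For $N\ge1$, let $G_T^r$ be the event on which
\begin{align}
L^r_T[0,t]&\le N(T-t)^{-\kappa_1}&&\text{for all }t\le T-r,\label{Ga}\\
L^r_T[T-r,T+r]&\le N,\label{Gb}\\
L^r_T[T+2^{-j},\infty]&\le N2^{j\kappa_2}&&\text{for all integers }j\text{ with }r\le2^{-j}\le1.\label{Gc}
\end{align}

\emph{Step 1: for each $T$, $\sup_r\big(1-P_T^r(G^r_T)\big)\to0$ as $N\to\infty$.}
Along the path $Z^r$, with $g=g^{T,\alpha,r}(Z)$, we have
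\[
\log L^r_T[s,t]=\int_s^t\innp{g_v,\dif W_v}+\frac12\int_s^t|g_v|^2\dif v .
\]
For $t\le T-r$ we have $L^r_T[0,t]=L_T(t)(Z)$, and $\sup_{t<T}(T-t)^{\kappa_1}L_T(t)(Z)<\infty$ a.s. by Proposition~\ref{prop.energy}. This handles \eqref{Ga}. By Lemma~\ref{lem.ker}(v), $\log L^r_T[T-r,T+r]$ is bounded in $L^1$, which handles \eqref{Gb}.

For \eqref{Gc}, fix $\varepsilon,y>0$. By the exponential martingale inequality, outside an event of probability at most $\sum_{j\ge0}e^{-\varepsilon(y+\varepsilon j)}$, we have for all the relevant $j$
\[
\int_{T+2^{-j}}^\infty\innp{g,\dif W}\le\frac\varepsilon2\int_{T+2^{-j}}^\infty|g|^2\dif t+y+\varepsilon j .
\]
In that case
\[
\log L^r_T[T+2^{-j},\infty]\le y+\varepsilon j+\frac{(1+\varepsilon)^2}2\int_{T+2^{-j}}^\infty|b|^2\dif t+C_\varepsilon\int_{T+r}^\infty|g-b|^2\dif t .
\]
The last term is bounded in $L^1$, uniformly in $r$, by Lemma~\ref{lem.ker}(iii). If $\varepsilon$ is small, Proposition~\ref{prop.energy} shows that the two middle terms add up to at most $j\kappa_2\log2$ plus a finite random variable that depends on neither $j$ nor $r$. Taking $y$ large and then $N$ large completes Step 1.

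\emph{Step 2: the second moment.}
Put $f_T^r=L_T^r[0,\infty]\ind_{G^r_T}$. We claim that, uniformly in $r$,
\begin{equation}\label{second}
\E_P[f^r_Sf^r_T]\le C_N(T-S)^{-\kappa},\qquad S,T\in J,\quad S<T.
\end{equation}
Let $h=T-S$. If $h\le4r$, this follows from $f^r_S\le N^3r^{-\kappa}$ and $\E_Pf^r_T\le1$. If $h>4r$, choose $j$ with $h/4<2^{-j}\le h/2$, and put $m=S+2^{-j}$. Then $2^{-j}>r$ and $T-m\ge h/2>r$. We split both likelihood ratios at $m$ and regroup:
\[
L^r_S[0,\infty]\,L^r_T[0,\infty]=\big(L^r_T[0,m]\,L^r_S[m,\infty]\big)\cdot\big(L^r_S[0,m]\,L^r_T[m,\infty]\big).
\]
On $G^r_S\cap G^r_T$, the first bracket is at most $N^2(h/2)^{-\kappa_1}(h/4)^{-\kappa_2}$, by \eqref{Ga} and \eqref{Gc}. The second bracket is the terminal value of a single stochastic exponential, with integrand $g^{S,\alpha,r}$ before $m$ and $g^{T,\alpha,r}$ after $m$. Its $P$-expectation is at most $1$. This proves \eqref{second}.

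\emph{Step 3: passage to the limit.}
Let $\Pi^r=P^r_T(\dif x)\mu(\dif T)$ and $\Pi=P_T(\dif x)\mu(\dif T)$. By Lemma~\ref{lem.Z}, $Z^r\to Z$ uniformly a.s., so $\Pi^r\to\Pi$ weakly. By \eqref{girs}, the measure $\Xi^r=f^r_T(x)P(\dif x)\mu(\dif T)$ is dominated by $\Pi^r$. Hence a subsequence of $\Xi^r$ converges weakly to a measure $\Xi_N\le\Pi$. By Step 1, the total mass of $\Xi_N$ tends to $1$ as $N\to\infty$.

Let $I$ be a dyadic interval. By \eqref{second} and \eqref{frost},
\[
\E_P\Big(\int_If^r_T\,\mu(\dif T)\Big)^2\le C_N\,\mu(I)|I|^{\rho-\kappa}.
\]
Since $\mu$ has no atom, we may pass to the limit in the Cauchy--Schwarz inequality. For every bounded continuous function $\phi$ of the path, we obtain
\[
\Big|\int\phi(x)\ind_I(T)\,\dif\Xi_N\Big|^2\le C_N\,\mu(I)|I|^{\rho-\kappa}\,\E_P\phi^2 .
\]
Thus $\Xi_N(\cdot\times I)$ has a density $Y_I$ with respect to $P$, and
\begin{equation}\label{YI}
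\E_PY_I^2\le C_N\,\mu(I)|I|^{\rho-\kappa}.
\end{equation}
In particular the first marginal of $\Xi_N$ is absolutely continuous. Letting $N\to\infty$ gives $P_\mu\ll P$.

\emph{Step 4: the posterior.}
Write $Y=\dif P_\mu/\dif P$ and $\xi_N=\dif\Xi_N/\dif\Pi$. Define $m_x(\dif T)=Y(x)\xi_N(x,T)\mu_x(\dif T)$, so that $m_x(I)=Y_I(x)$ a.s. Let $I_n(T)$ be the dyadic interval of length $2^{-n}$ containing $T$. For $0<\beta<\rho-\kappa$, \eqref{YI} gives
\[
\E_P\int\sum_{n\ge0}2^{n\beta}m_x(I_n(T))\,m_x(\dif T)=\sum_{n\ge0}2^{n\beta}\sum_{|I|=2^{-n}}\E_PY_I^2<\infty .
\]
Hence, for almost every $x$, we have $m_x(I_n(T))=O(2^{-n\beta})$ for $m_x$-almost every $T$. By the mass distribution principle, $m_x$ vanishes on every Borel set $A$ with $\dim A<\beta$. Since $Y>0$ $P_\mu$-a.s., all such sets satisfy $\mu_x(A)\le\mu_x(\xi_N(x,\cdot)=0)$. The $P_\mu$-expectation of this bound is $\Pi(\xi_N=0)$, which tends to $0$ as $N\to\infty$. It remains to let $\kappa\downarrow\kappa_+$ and $\beta\uparrow\rho-\kappa_+$ along sequences.
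\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm.id}(ii), \ref{thm.warn}(ii) and \ref{thm.set}(ii)]
By Frostman's lemma (see \cite{Ma}), a Borel set $\TT$ carries a $\rho$-regular measure for each $0<\rho<\dim\TT$. So the two propositions imply Theorem~\ref{thm.set}(ii).

A probability with a density is a countable convex combination of $1$-regular measures, and its posterior is a convex combination of their posteriors. This gives Theorem~\ref{thm.warn}(ii). In Theorem~\ref{thm.id}(ii) it gives $P_\mu\ll P$ and the statement on sets of smaller dimension.

We next prove equivalence. The scaling $\Theta_cx=c^{-H}x(c\,\cdot)$ maps $P_T$ to $P_{T/c}$. When $\mu$ has a positive density, a set is $P_\mu$-null if and only if it is $P_T$-null for almost every $T$. The class of $P_\mu$-null sets is therefore invariant under scaling. The set $\{Y=0\}$ is the largest member of this class modulo $P$, and $\Theta_c$ preserves $P$, so this set is invariant modulo $P$. The scaling flow is ergodic under $P$, because $e^{-H\tau}B_{e^\tau}$ is a stationary Gaussian process whose covariance tends to $0$. Since $\E_PY=1$, we conclude that $P(Y=0)=0$.

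It remains to find a set of dimension at most $1-\kappa_+$ that carries $\mu_x$. Let $S_k(T)$ be a point of $e^{-k}\mathbb Z$ nearest to $T$. Let $A_x$ be the set of those $T$ for which
\[
\frac1k\Lambda^+\big(S_k(T),\alpha,e^{-k};\lfloor T\rfloor+1\big)(x)\to\kappa_+ .
\]
By Proposition~\ref{prop.lik}(i), $\mu_x(A_x)=1$ a.s. Fix an integer $q$ and $\kappa<\kappa_+$. Under $P$ we have $\E_Pe^{\Lambda^+}\le1$. So the expected number of grid points $S\le q+1$ with $\Lambda^+(S,\alpha,e^{-k};q)\ge\kappa k$ is at most $(q+1)e^{(1-\kappa)k}$. Almost surely this number is at most $k^2e^{(1-\kappa)k}$ for all large $k$. Every point of $A_x\cap[q-1,q)$ lies within $e^{-k}$ of such a grid point for all large $k$. Hence $\dim A_x\le1-\kappa_+$ $P$-a.s., and therefore $P_\mu$-a.s.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.count} for $\lambda>H$]
Let $T<S$, $r=2(S-T)$ and $t=S-r=T-r/2$. On $\mathcal F_t$, the Kullback--Leibler divergence of $P_T$ from $P_S$ equals $\frac12\E\int_0^t|b_s-g_s^{S,\alpha,r}(Z)|^2\dif s$. By scaling, it depends on $T$ and $r$ only through $r/T$. Lemma~\ref{lem.ker}(iii) with $T=1$ therefore bounds it by a constant $C_0=C_0(H,\alpha)$ whenever $r\le T/8$. The Bretagnolle--Huber inequality (see \cite{Ts}) gives
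\begin{equation}\label{BH}
P_T(\Delta_t>3r/4)+P_S(\Delta_t\le3r/4)\ge\tfrac12e^{-C_0}.
\end{equation}
Let $\TT_n$ be the set of $T\ge1/n$ such that
\[
P_T\big(|\Delta_t/(T-t)-1|\ge\tfrac14\big)<\tfrac14e^{-C_0}\qquad\text{for all }t\in(T-1/n,T).
\]
By \eqref{BH}, distinct points of $\TT_n$ are at distance at least $1/(16n)$. Thus $\bigcup_n\TT_n$ is countable, and it contains every $T$ at which the convergence holds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Give $(T,\alpha)$ a prior with finite mean and a positive density on $\{\kappa_+\ge1\}$. Let $\tilde\alpha_n$ be the posterior mean of $\alpha$ given the $n$th sample. The sample $\sigma$-fields increase and generate the $\sigma$-field of the path. By Theorem~\ref{thm.id}(i), $\alpha$ is a.s. a function of the path. The martingale convergence theorem gives $\tilde\alpha_n\to\alpha$ a.s., as in Doob's consistency theorem, and the first claim follows from Fubini's theorem.

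Conversely, the events $\{\tilde\alpha_n\to a\}$, $a\in\K$, are disjoint, so all but countably many are $P$-null. If $\kappa_+(\alpha)<1$, a $P$-null event is $P_{T,\alpha}$-null for almost every $T$, by Theorem~\ref{thm.id}(ii).
\end{proof}

\begin{remark}\label{rem}
Let $T$ be independent of $B$ and have a density. Consider the usual augmentation of the filtration generated by $Z_{t\wedge T}$ and $t\wedge T$. If $\kappa_-\ge1$, then $T$ is predictable by Theorem~\ref{thm.warn}(i). Now let $\kappa_-<1$. By a standard fact on progressive enlargement, every stopping time $\sigma'$ of this filtration satisfies $\sigma'\wedge T=\sigma(Z)\wedge T$ a.s. for some canonical stopping time $\sigma$. If a predictable time were equal to $T$ with positive probability, its announcing sequence would contradict \eqref{inacc}. So $T$ is totally inaccessible. The case treated in \cite{BBE} has $\kappa_-=\frac12$.
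\end{remark}

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem.ker}]
Let $T/2\le t<T$ and $u=T-t$. Suppose that a deterministic function $m$ satisfies $|m(s)|+u|m'(s)|\le A$ on $[t-u/2,t]$. By Lemma~\ref{lem.Z}, on this interval
\[
\norm{m(t)Z_t}\le CAu^\nu,\qquad\norm{m(t)Z_t-m(s)Z_s}\le CAu^{\nu-H}(t-s)^H .
\]
We apply \eqref{march} with $h=u/2$. Since $H+\gamma=\frac12$, and $t-s\ge(T-s)/3$ for $s\le t-u/2$, we get
\begin{equation}\label{A1}\tag{A.1}
\norm{I^\gamma(mZ)(t)}\le CAu^{\nu+\gamma}+C\int_0^{t-u/2}(T-s)^{\nu+\gamma-1}s^H|m(s)|\dif s .
\end{equation}
We use three choices of $m$.
\begin{itemize}
\item For $m(s)=s^\gamma/(T-s)$, we may take $A=C/u$, and \eqref{A1} is at most $Cu^{\nu-H-1/2}$.
\item For $m(s)=\gamma s^{\gamma-1}$, we may take $A=C$, and \eqref{A1} is at most $Cu^{-|\gamma|}$. This proves (ii).
\item Let $m(s)=s^\gamma(T-S)/((S-s)(T-s))$, where $|S-T|\le r/2$ and $t\le S-r$. Then $S-s$ and $T-s$ are within a factor $2$ of each other for $s\le t$, and \eqref{A1} is at most $C|T-S|u^{\nu-H-3/2}$.
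\end{itemize}
For $t\le T/2$ we apply \eqref{march} with $h=t/2$. This gives the bound $Ct^{\gamma+1/2}$ for the first choice, and $C|T-S|t^{\gamma+1/2}$ for the third. We have proved (i) for $t<T$, and also
\[
\norm{g_t-b_t}\le C\Big(|a-\alpha|+\frac{|T-S|}u\Big)u^{\nu-H-1/2},\qquad t\le S-r .
\]
Here $u\ge r/2$. Squaring and integrating proves (iv), and the part of (iii) on $[0,S-r]$.

If $f$ vanishes after some time $t_0<t$, then
\begin{equation}\label{A2}\tag{A.2}
\G f(t)=\frac{t^{-\gamma}}{\Gamma(\gamma)}\int_0^{t_0}(t-s)^{\gamma-1}s^\gamma f_s\dif s .
\end{equation}
Together with Lemma~\ref{lem.Z}, this gives (i) for $t\ge T+1$. In the setting of (iii), we have $g-b=\G f$, where $f$ vanishes after $T$ and, with $v=T-s$,
\[
s^\gamma\norm{f_s}\le Cv^{H-1}\big(|a-\alpha|+\min(1,r/v)\big).
\]
Let $t=T+u\ge S+r$, so that $u\ge r/2$. By \eqref{A2},
\[
\norm{g_t-b_t}\le C\big(|a-\alpha|u^{-1/2}+r^Hu^{-H-1/2}\big)\quad(u\le1),\qquad\norm{g_t-b_t}\le C/t\quad(u\ge1).
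\]
This completes the proof of (iii).

In (v), the integrand vanishes if $\gamma=0$. Otherwise, for $t=T-r+ry$ with $0<y\le2$, \eqref{A2} gives
\[
\norm{g_t}\le Cr^{-1/2}\int_0^\infty(y+z)^{\gamma-1}(1+z)^{H-1}\dif z\le Cr^{-1/2}(1+y^\gamma).
\]
Since $\gamma>-\frac12$, (v) follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.cont}]
On $[0,T)$, put $\varphi_s=s^\gamma Z_s/(T-s)$ and $\psi_s=s^\gamma Q_s=I^\gamma\varphi(s)$. By \eqref{A2},
\[
t^\gamma Q_t=\frac1{\Gamma(\gamma)}\int_0^T(t-v)^{\gamma-1}\varphi_v\dif v .
\]
Note that $\cos\pi H=\sin\pi\gamma=\pi/(\Gamma(\gamma)\Gamma(1-\gamma))$. If $\gamma=0$, both sides of the asserted identity vanish.

If $\gamma<0$, then $\varphi=I^{-\gamma}\psi$. We insert this in the last display and use
\[
\int_s^T(t-v)^{\gamma-1}(v-s)^{-\gamma-1}\dif v=-\frac1{\gamma(t-s)}\Big(\frac{t-T}{T-s}\Big)^\gamma .
\]
Fubini's theorem applies, because $(T-s)^{-\gamma}\norm{\psi_s}\le C(T-s)^{\nu-1}$ by Lemma~\ref{lem.ker}(i).

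If $\gamma>0$, we insert $\psi=I^\gamma\varphi$ in the right side of the asserted identity and use
\[
\int_v^T\frac{(s-v)^{\gamma-1}(T-s)^{-\gamma}}{t-s}\dif s=\frac\pi{\sin\pi\gamma}(t-v)^{\gamma-1}(t-T)^{-\gamma}.
\]
Here Fubini's theorem applies because $\varphi$ is integrable on $[0,T]$.
\end{proof}

\end{document}
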